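\documentclass[onecolumn, journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Jamming in Fixed-Rate Wireless Systems with Average Power Constraints: A Sharp Key-Size Threshold for Public Codebooks in Fast Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fixed-rate link over a Gaussian channel with i.i.d.\ fast fading of finite mean gain, attacked by a jammer that does not observe the transmission. Both players have average power constraints. Amariucai and Wei found the equilibrium outage probability of this game for a secret codebook and Gaussian jamming. We determine how much secrecy their result needs. Here the code is public, the jamming waveform is arbitrary, and the pay-off is the limiting probability of decoding error. The legitimate terminals share only a key with $K$ values, where $K$ does not grow with the blocklength. When all parties have channel state information (CSI), the Amariucai--Wei value is attained for all power budgets if and only if the fading gain is unbounded or $K\kappa\geq1$. The constant $\kappa\geq e^R-1$ is an explicit function of the rate $R$ (in nats) and the fading law. Thus $\lceil1/(e^R-1)\rceil$ key values always suffice, and no key is needed at one bit per channel use or more. Below the threshold we find the exact leading term of the error probability for large transmitter power. Without fading we find the value itself once that power exceeds an explicit bound. When only the receiver has CSI and the fading coefficient is not constant, no key is needed at any rate.
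\end{abstract}

\noindent {\bf \underline{Keywords:}} Fast fading channels, jamming, zero-sum game, outage probability, arbitrarily varying channel, deterministic codes, key size.

\section{Introduction.}

When power is limited only on average over many codewords, a transmitter and a jammer both gain by varying their power at random from one codeword (or \emph{frame}) to the next. Hughes and Narayan \cite{HN} solved the resulting game for random codes on the Gaussian channel, by extending a game of Bell and Cover \cite{BC}. Csisz\'ar and Narayan \cite{CN88} treated random codes on discrete channels. Amariucai and Wei \cite{AW} found the mixed-strategy equilibrium for fast fading channels, with and without CSI feedback. In all these works the codebook in use is hidden from the jammer.

A jammer that knows the codebook can forge codewords. This attack is well understood when the error probability has to vanish. Under peak constraints, deterministic codes attain the random-code capacity if the transmitter is stronger than the jammer, and have capacity zero otherwise \cite{CN91}. Versions for fading channels are due to Hosseinigoki and Kosut \cite{HK} and to Pereg and Steinberg \cite{PS}, and a version for list decoding is in \cite{HKlist}. Following Ahlswede's elimination technique \cite{Ahl}, Sarwate and Gastpar \cite{SG} showed that $O(\log n)$ key bits restore the random-code capacity at blocklength $n$. For discrete channels, a bounded key is known to suffice if a prescribed additional error is tolerated, the key size depending on that error \cite{WNB}. To our knowledge, the game with average constraints has not been solved for deterministic codes or for keys of fixed size.

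In this paper a frame consists of $n$ uses of the channel
\[
y_i=G_ix_i+s_i+z_i .
\]
The noise samples $z_i$ are i.i.d.\ $\CN(0,\sigma^2)$ with $\sigma>0$. The complex coefficients $G_i$ are i.i.d., and the gain $h=|G|^2$ satisfies $0<\E h<\infty$. We write $\bar h$ for the essential supremum of $h$. The rate $R>0$ is in nats, and the budgets $\cP,\cJ$ are positive.

The message $m$ and the key $k$ are independent and uniform on $M$ and $K$ values. A code consists of deterministic maps $x_i(m,k,G^i)$ and $\hat m(y,k,G^n)$ with $\E\|x\|^2\leq n\cP$, the mean being over message, key and fading. The jammer knows these maps and all of $G^n$. It sends any random vector $s$ with $\E\|s\|^2\leq n\cJ$ such that $(s,G^n)$, $(m,k)$ and $z$ are independent. We define
\begin{equation}\label{eq:def}
\eps_K=\inf\ \limsup_{n\to\infty}\ \sup_{\text{jammer}}\ \Pr\{\hat m\neq m\},
\end{equation}
where the infimum is over sequences of codes with $\liminf n^{-1}\log M\geq R$. The case $K=1$ is that of public deterministic codes. By a diagonal argument, an upper bound on $\eps_K$ follows if it is approached arbitrarily closely at every rate $R_0\in(0,R)$.

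Let $\eps^*$ be the equilibrium outage probability of \cite{AW}. We prove the following.

\begin{itemize}
\item With full CSI, $\eps_K=\eps^*$ for all budgets if and only if $\bar h=\infty$ or $K\kappa\geq1$, with $\kappa$ given by (\ref{eq:kappa}) below (Theorem \ref{thm:main}). A key of constant size therefore replaces the secret codebook with no loss.
\item Below this threshold, $\eps_K\sim C_K\cJ/(2\cP)$ as $\cP\to\infty$ with $\cJ$ fixed, for an explicit constant $C_K$ (Theorem \ref{thm:main}).
\item Below the threshold and without fading, $\eps_K=\cJ/(2K\cP)$ if $\cJ\leq K\cP$ and $\cP/\sigma^2$ exceeds an explicit constant (Theorem \ref{thm:nofading}).
\item If only the receiver has CSI and $G$ is not constant, the corresponding value of \cite{AW} is attained with $K=1$ (Theorem \ref{thm:nocsi}).
\end{itemize}

The difficulty is that the equilibrium leaves no slack. Gaussian noise already achieves $\eps^*$, and a forged codeword acts as noise while also having a chance of being taken for the message. Our decoder therefore decodes forgeries, including those made with a wrong key, and subtracts them. The power that the jammer spends on outbidding the true codeword then stops acting as noise.

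Section \ref{sec:secret} recalls the equilibrium of \cite{AW} in the form we need. Section \ref{sec:public} treats public codebooks with full CSI, Section \ref{sec:nocsi} treats CSI at the receiver only, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{CSI Available to All Parties. Jamming Game with a Secret Codebook.}\label{sec:secret}

\subsection{Power Allocation within a Frame}

We describe an allocation by the power that it delivers to the receiver. A \emph{profile} is a function $q(h)\geq0$ with $q(0)=0$, \emph{received power} $Q=\E q\in(0,\infty)$ and finite \emph{cost} $\E[q/h]$, where $0/0=0$. We say that $q$ \emph{resists} $t\geq0$ if
\[
\E\log\Big(1+\frac{q(h)}{\sigma^2+j(h)}\Big)\geq R\qquad\text{for all } j(h)\geq0\text{ with }\E j\leq t .
\]

\begin{lemma}\label{lem:scale}
Let $q$ resist $t'$, let $\alpha=\Pr\{q>0\}$, and let $0\leq t\leq t'$. Then $\rho q$ resists $t$, where $\rho=(t+\alpha\sigma^2)/(t'+\alpha\sigma^2)$.
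\end{lemma}
\begin{proof}
If $j\geq0$ and $\E j\leq t$, then $j'=((\sigma^2+j)/\rho-\sigma^2)\mathbf 1\{q>0\}$ is nonnegative and has mean at most $t'$. Moreover $\rho q/(\sigma^2+j)=q/(\sigma^2+j')$.
\end{proof}

Define $\mu>0$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
\E\log(1+\mu h)=R,\qquad \kappa=\frac{\E h}{\E[h/(1+\mu h)]}-1 .
\end{equation}
With the increasing function $\phi(h)=h/(1+\mu h)$ we have $\kappa=\mu\E[h\phi]/\E\phi\geq\mu\E h\geq e^R-1$, the last step by Jensen's inequality. If $h$ is constant, then $\kappa=e^R-1$.

The next allocations are the saddle point of Shafiee and Ulukus \cite{SU}, as used in \cite{AW}. Appendix \ref{app:alloc} proves their properties for a general fading law.

\begin{prop}\label{prop:alloc}
For each $t\geq0$ there are $\lambda_t>0$ and $\nu_t\in[\mu,\infty]$ such that
\begin{equation}\label{eq:alloc}
N_t(h)=\max\Big\{\sigma^2,\frac{\lambda_th}{1+\nu_th}\Big\},\qquad q^*_t(h)=[\lambda_th-N_t(h)]_+
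\end{equation}
satisfy $\E N_t=\sigma^2+t$ and $\E\log(1+q^*_t/N_t)=R$. The profile $q_t^*$ resists $t$, and its cost $g(t)$ is the least among profiles that do so. The function $g$ is continuous and strictly increasing, and $g(t)\geq\mu t$.
\end{prop}

The function $g$ is the required transmitter power of \cite{AW}. What matters for forgery is the received power, since this is what the jammer has to reproduce. The following inequality, also proved in Appendix \ref{app:alloc}, is where $\kappa$ enters.

\begin{prop}\label{prop:received}
For every $t\geq0$, $\ \E q_t^*\geq\kappa\,(t+\sigma^2\Pr\{q_t^*>0\})$.
\end{prop}

\subsection{Power Allocation between Frames}

Let $U$ be uniform on $[0,1]$, put $g^{-1}(x)=0$ for $x\leq g(0)$, and let
\[
\bar g(T)=\E g(UT),\qquad b(T)=\E g^{-1}(Ug(T))=T\Big(1-\frac{\bar g(T)}{g(T)}\Big).
\]
Both functions are continuous, increasing and unbounded, and $b(0)=0$. Let $T^*$ be the least $T$ with $\bar g(T)\geq\cP$ and $b(T)\geq\cJ$. Put $k_p=\cP/\bar g(T^*)$ and $k_j=\cJ/b(T^*)$. One of these two numbers equals $1$, and in either case substitution gives the second equality in
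\begin{equation}\label{eq:star}
\eps^*:=1-k_p\Big(1-\frac{\cJ}{T^*}\Big)=k_j\Big(1-\frac{\cP}{g(T^*)}\Big).
\end{equation}
This is the value of the equilibrium in \cite[Theorem 6]{AW}, where $T^*$ is written $2v$. In that equilibrium the transmitter is active with probability $k_p$, and then uses $q_t^*$ with $t$ uniform on $[0,T^*]$.

Put $a=\mu\cJ/(2\cP)$. Since $\cP\geq k_p\mu T^*/2$, we have $1-\eps^*\leq k_p(1-k_pa)\leq\max\{1/2,1-a\}$. Thus
\begin{equation}\label{eq:starlow}
\eps^*\geq\min\Big\{\frac12,\frac{\mu\cJ}{2\cP}\Big\}.
\end{equation}

No amount of secrecy improves on $\eps^*$. The proof is a standard change of measure (see, e.g., \cite{PPV}), given in Appendix \ref{app:converse}.

\begin{prop}\label{prop:converse}
There is a jamming strategy, not depending on the code, against which every sequence of codes with blocklengths tending to infinity and $\liminf n^{-1}\log M\geq R$ has $\liminf\Pr\{\hat m\neq m\}\geq\eps^*$, whatever the key size.
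\end{prop}

\section{CSI Available to All Parties. Jamming Game with a Public Codebook.}\label{sec:public}

When $\bar h<\infty$, define $\mu(\omega)$ for $0\leq\omega<1/\bar h$, and then $C_K$, by
\begin{equation}\label{eq:CK}
\E\log\Big(1+\frac{\mu(\omega)h}{1-\omega h}\Big)=R,\qquad
C_K=\sup_{0\leq\omega<1/\bar h}\Big[\mu(\omega)+\frac{\omega}{K}\Big].
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:main}
(I) If $\bar h=\infty$ or $K\kappa\geq1$, then $\eps_K=\eps^*$ for all $\cP,\cJ>0$. In particular this holds for every fading law when $K(e^R-1)\geq1$.

(II) If $\bar h<\infty$ and $K\kappa<1$, then $C_K>\mu$ and
\begin{equation}\label{eq:sandwich}
\min\Big\{\frac12,\frac{C_K\cJ}{2\cP}\Big\}\leq\eps_K\leq\frac{C_K\cJ}{2(\cP-C_K\sigma^2)},
\end{equation}
the upper bound being valid for $\cP>C_K\sigma^2$. For fixed $\cJ$, we have $\eps_K/\eps^*\to C_K/\mu>1$ as $\cP\to\infty$.
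\end{thm}

In case (I), our codes and the jammer of Proposition \ref{prop:converse} form an asymptotic saddle point. We first analyze decoding within one frame, and then prove the two parts in turn.

\subsection{Decoding within a Frame}

For a family of profiles $(q_a)$, write $q_D=\sum_{a\in D}q_a$ and $Q(D)=\E q_D$. A finite set $B$ of indices \emph{jointly resists} $w\geq0$ if
\[
\E\log\Big(1+\frac{q_D}{\sigma^2+j}\Big)\geq|D|R\qquad\text{for all }\emptyset\neq D\subseteq B\text{ and all }j\geq0\text{ with }\E j\leq w .
\]
These are the multiple-access conditions for decoding all codewords of $B$ together.

The next proposition reduces an arbitrary jamming waveform to a set $\Lambda$ of forged codewords plus noise. The set does not depend on the transmitted index, and the jammer is charged the full received power of each member. The second point needs care, because the jammer may choose correlated codewords whose sum has little energy. The proof is in Appendix \ref{app:list}.

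\begin{prop}\label{prop:list}
Fix finitely many profiles, $R_0\in(0,R)$ and $\Gamma,\delta>0$. Let $\cC$ be an index set of size $e^{nR_0+o(n)}$, and assign to each $c\in\cC$ one of the profiles, $q_c$. For all large $n$ there are
\begin{itemize}
\item a causal encoder that sends $c$ with expected energy at most $n\E[q_c/h]$,
\item a list decoder $\cL=\cL(y,G^n)\subseteq\cC$, and
\item a set of fading sequences of probability at least $1-\delta$,
\end{itemize}
with the following property. Fix $G^n$ in that set and $s$ with $\|s\|^2\leq n\Gamma$, and put $\tau=\|s\|^2/n+\delta$. There is a set $\Lambda\subseteq\cC$, determined by $(G^n,s,z)$ and satisfying $Q(\Lambda)\leq\tau$, such that with probability at least $1-\delta$ over $z$ and a uniform transmitted index $c$, we have $c\notin\Lambda$ and
\begin{equation}\label{eq:list}
H\cup\{c\}\text{ jointly resists }\tau-Q(H)\text{ for some }H\subseteq\Lambda
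\quad\Longrightarrow\quad c\in\cL\subseteq\Lambda\cup\{c\}.
\end{equation}
\end{prop}

We verify the condition in (\ref{eq:list}) as follows.

\begin{lemma}\label{lem:cancel}
Let $c\notin H$ and let $q_c$ resist $t$. For each $a\in H$ let $\hat q_a\leq q_a$ be a profile that resists $t$. If $w\geq0$ and $w+\sum_{a\in H}\E\hat q_a\leq t$, then $H\cup\{c\}$ jointly resists $w$.
\end{lemma}
\begin{proof}
Put $\hat q_c=q_c$. Order $D\subseteq H\cup\{c\}$ with $c$ first, if it is present. Then
\[
\log\Big(1+\frac{q_D}{\sigma^2+j}\Big)\geq\log\Big(1+\frac{\hat q_D}{\sigma^2+j}\Big)
=\sum_{b\in D}\log\Big(1+\frac{\hat q_b}{\sigma^2+j+\sum_{a\in D\text{ after }b}\hat q_a}\Big).
\]
The inner sums involve only members of $H$. So each denominator has mean at most $\sigma^2+t$, and each term has mean at least $R$.
\end{proof}

\subsection{Power Allocation between Frames}

\begin{prop}\label{prop:scheme}
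Let $T>0$ and $0<p\leq1$. For $0\leq t\leq T$ let $q_t$ be a profile that resists $t$, with cost continuous in $t$. Suppose that
\begin{equation}\label{eq:schemecond}
\frac pT\int_0^T\E[q_t/h]\,dt\leq\cP\qquad\text{and}\qquad K\,\E q_t\geq t+\sigma^2\Pr\{q_t>0\}\ \text{ for all }t .
\end{equation}
Then $\eps_K\leq1-p+p\cJ/T$.
\end{prop}
\begin{proof}
\emph{The code.} Fix $p'\in(0,p)$ and $R_0\in(0,R)$, and take $M=\lceil e^{nR_0}\rceil$. Declare a fraction $p'+o(1)$ of the messages active, and divide them equally among the \emph{levels} $T/\ell,2T/\ell,\dots,T$. The other messages are sent as $0$ and counted as errors. Let $\cC$ be the set of pairs (active message, key), and give a pair of level $t$ the profile $q_t$. Apply Proposition \ref{prop:list} with $\Gamma=T$. For a large fixed $\ell$ the power constraint holds. Among the members of $\cL$ with the correct key, the receiver outputs one of highest level.

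\emph{Levels that are decoded.} Condition on an active message and on $(G^n,s,z)$, with $G^n$ and $s$ as in Proposition \ref{prop:list}. This fixes $\Lambda$, while the level and key of $c$ remain uniform and independent. Let $t_a$ be the level of $a\in\Lambda$. Call a level $t$ \emph{safe} if
\[
\tau\leq t+\frac1K\sum_{a\in\Lambda}[t_a-t]_+ .
\]
Suppose that $c\notin\Lambda$ has a safe level $t$. Take $H=\{a\in\Lambda:t_a>t\}$. For $a\in H$, Lemma \ref{lem:scale} gives a profile $\hat q_a=\rho_aq_a$ that resists $t$. By (\ref{eq:schemecond}),
\[
\E q_a-\E\hat q_a=\frac{t_a-t}{t_a+\sigma^2\Pr\{q_a>0\}}\,\E q_a\geq\frac{t_a-t}{K}.
\]
Hence $\tau-Q(H)+\sum_{a\in H}\E\hat q_a\leq t$, and by Lemma \ref{lem:cancel} the condition in (\ref{eq:list}) holds.

\emph{The error probability.} Let $\theta$ be the largest unsafe level, or $0$ if all levels are safe. Then
\begin{equation}\label{eq:theta}
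\theta+\frac1K\sum_{a\in\Lambda}[t_a-\theta]_+\leq\tau .
\end{equation}
For $\theta>0$ this holds by definition. For $\theta=0$ it follows from $\sum_at_a/K\leq Q(\Lambda)\leq\tau$.

Outside the exceptional event of Proposition \ref{prop:list}, an error requires one of two things. Either $c$ has level at most $\theta$, which has probability $\theta/T$. Or, for some $a\in\Lambda$, the index $c$ has the key of $a$ and a level in $(\theta,t_a]$, which has probability $[t_a-\theta]_+/(KT)$. By (\ref{eq:theta}) these probabilities add up to at most $\tau/T$.

Given $(G^n,s)$, an active message is therefore lost with probability at most $(\|s\|^2/n+\delta)/T+\delta$. This bound is trivially true when $\|s\|^2>nT$. Averaging, the error probability against any jammer is at most
\[
1-p'+p'(\cJ+\delta)/T+2\delta+o(1).
\]
Let $\delta\to0$ and $p'\to p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(I)]
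Proposition \ref{prop:converse} gives $\eps_K\geq\eps^*$. If $K\kappa\geq1$, Proposition \ref{prop:received} shows that $q_t=q_t^*$, $T=T^*$ and $p=k_p$ satisfy (\ref{eq:schemecond}). Then $\eps_K\leq\eps^*$ by (\ref{eq:star}).

If $\bar h=\infty$, received power can be bought almost for free on the largest gains, as is implicit in \cite{HK}. Use
\[
q_t=q_t^*+(\sigma^2+t)\,\frac{\mathbf 1\{h>A\}}{\Pr\{h>A\}} .
\]
Then $\E q_t\geq\sigma^2+t$, and the cost is at most $g(t)+(\sigma^2+t)/A$. So (\ref{eq:schemecond}) holds with $T=T^*$ and with $p\to k_p$ as $A\to\infty$.
\end{proof}

\subsection{Keys below the Threshold}

The multiplier $\omega$ in (\ref{eq:CK}) rewards received power. The tilted allocations that it produces have the form found in \cite{HK} for the capacity problem.

\begin{proof}[Proof of Theorem \ref{thm:main}(II)]
\emph{Lower bound.} Take a sequence of codes whose worst-case error has limit superior $\eps<1/2$. Pass to a subsequence on which the received power $Q_n=n^{-1}\E\sum_ih_i|x_i|^2\leq\bar h\cP$ converges to some $\bar Q$. We use two attacks.

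The first is the symmetrizing attack \cite{CN91}, applied to all keys at once. Let $u(m,k)=(G_ix_i)_{i\leq n}$, and let $\bar u(k)$ be its average over $m$ for the given $G^n$. The jammer draws independent uniform messages $m_1,\dots,m_K$ and forms
\[
s=\sum_{k'=1}^K\big(u(m_{k'},k')-\bar u(k')\big).
\]
Given $G^n$ the summands are independent and centered, so $\E\|s\|^2\leq nKQ_n$. The output is symmetric in $m$ and $m_k$, so the error probability is at least $(1-1/M)/2$. The jammer can afford this attack with probability $\min\{1,\cJ/(KQ_n)\}$. Since $\eps<1/2$, we obtain
\begin{equation}\label{eq:att1}
\eps\bar Q\geq\cJ/(2K).
\end{equation}

For the second attack, put $x_i'=\sqrt{1-\omega h_i}\,x_i$ and $G'_i=G_i/\sqrt{1-\omega h_i}$. The map $G\mapsto G'$ is injective and $G_i'x_i'=G_ix_i$. We thus have codes with the same error probability for a channel of gain $h/(1-\omega h)$, and their power is at most $\cP-\omega\bar Q+o(1)$. Proposition \ref{prop:converse} and (\ref{eq:starlow}), applied to that channel, give
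\begin{equation}\label{eq:att2}
\eps(\cP-\omega\bar Q)\geq\mu(\omega)\cJ/2 .
\end{equation}
Adding $\omega$ times (\ref{eq:att1}) to (\ref{eq:att2}) and optimizing over $\omega$ gives $\eps\cP\geq C_K\cJ/2$.

\emph{Upper bound.} Put
\[
h'=\frac{h}{1-\omega h},\qquad
v_\omega=\frac{h'/(1+\mu(\omega)h')}{\E[h'/(1+\mu(\omega)h')]},\qquad
f_\omega=\mu(\omega)h'v_\omega,\qquad\kappa(\omega)=\E f_\omega .
\]
The function $\kappa(\omega)$ is continuous, and $\kappa(0)=\kappa$. Since $1/h=1/h'+\omega$, the cost of $f_\omega$ is $\mu(\omega)+\omega\kappa(\omega)$. The convex function $v\mapsto\log(1+f_\omega/v)$ has, at $v=v_\omega$, a negative slope that is the same for all $h>0$. Its tangent there gives $\E\log(1+f_\omega/v)\geq R$ whenever $v(h)>0$ and $\E v\leq1$. Hence $(\sigma^2+t)f$ resists $t$ for every profile $f\geq f_\omega$.

For each $\delta>0$ there is such an $f$ with $K\E f\geq1$ and cost at most $C_K+\delta$. Indeed, if $\kappa(\omega)=1/K$ for some $\omega$, take $f=f_\omega$. Otherwise $\kappa(\omega)<1/K$ for all $\omega$, and for $0<A<\bar h$ we take
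\[
f=f_\omega+\Big(\frac1K-\kappa(\omega)\Big)\frac{\mathbf 1\{h>A\}}{\Pr\{h>A\}} .
\]
Its cost is at most $\mu(\omega)+\omega/K+(1/A-\omega)/K$, and the last term is below $\delta$ when $A$ and $1/\omega$ are close to $\bar h$. Now apply Proposition \ref{prop:scheme} with $q_t=(\sigma^2+t)f$, $p=1$ and $T=2(\cP/(C_K+\delta)-\sigma^2)$, and let $\delta\to0$.

\emph{Comparison with $\eps^*$.} Implicit differentiation in (\ref{eq:CK}) gives $\mu'(0)=-\kappa$. So $\mu(\omega)+\omega/K$ has positive derivative at $0$, and $C_K>\mu$. The profile $(\sigma^2+t)f_0$ and Proposition \ref{prop:alloc} give $\mu t\leq g(t)\leq\mu(\sigma^2+t)$. For fixed $\cJ$ and large $\cP$ we have $k_p=1$, and hence $\eps^*=\cJ/T^*\sim\mu\cJ/(2\cP)$. The limit of $\eps_K/\eps^*$ follows from (\ref{eq:sandwich}).
\end{proof}

Without fading, $\mu=\kappa=e^R-1$ and $\mu(\omega)=(1-\omega)\mu$, so $C_K=1/K$ below the threshold. A different choice from the list then attains the lower bound in (\ref{eq:sandwich}).

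\begin{thm}\label{thm:nofading}
Let $h\equiv1$ and $\gamma=K(e^R-1)<1$. If
\begin{equation}\label{eq:range}
\cJ\leq K\cP\qquad\text{and}\qquad\cP\geq\frac{(e^R-1)\sigma^2}{(1-\gamma)\min\{1-\gamma,\,2/3\}},
\end{equation}
then $\eps_K=\cJ/(2K\cP)$.
\end{thm}
\begin{proof}
The lower bound is in (\ref{eq:sandwich}). For the upper bound, put $\beta=\max\{\gamma,1/3\}$, $T=2K\cP$ and $d=(1-\beta)T/2$. Use the encoder and list decoder from the proof of Proposition \ref{prop:scheme}, with $p=1$ and powers $q_t=(d+\beta t)/K$. Their average over $[0,T]$ is $\cP$. The second condition in (\ref{eq:range}) says that $d(1-\gamma)\geq\gamma\sigma^2$. Therefore $q_t/\mu-\sigma^2\geq d+t$, and $q_t$ resists $d+t$.

The receiver ranks the members of $\cL$ with the correct key by decreasing level. If there is only one, it outputs it. If there are several, it outputs the first with probability $(1+\beta)/2$ and the second otherwise. No private randomness is needed for this. On one extra silent channel use, the fractional part of $n\,\mathrm{Re}\,y$ is within $o(1)$ of uniform in total variation, whatever $s$ is.

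Condition as before. Now call $t$ safe if $\tau\leq d+t+(\beta/K)\sum_{a\in\Lambda}[t_a-t]_+$. For a safe level, Lemma \ref{lem:cancel} applies with $H=\{a\in\Lambda:t_a>t\}$, with $\hat q_a=q_t$, and with $d+t$ in place of $t$. So $c\in\cL\subseteq\Lambda\cup\{c\}$ outside the exceptional event.

In that case there is no error if no member of $\Lambda$ has the correct key. Otherwise, let $r$ be the number of such members with $t_a\geq t$. The error probability is at most $(1-\beta)/2+\beta r$. For $r=0,1$ this follows from the rule, and for $r\geq2$ the bound is at least $1$ because $\beta\geq1/3$.

Let $\theta$ be the largest unsafe level, or $0$ if there is none. Apart from the exceptional event, $T$ times the error probability is at most
\[
\theta+d\min\Big\{1,\frac{|\Lambda|}{K}\Big\}+\frac\beta K\sum_{a\in\Lambda}[t_a-\theta]_+ .
\]
If $\theta>0$, this is less than $\tau$ because $\theta$ is unsafe. If $\theta=0$, it is at most $Q(\Lambda)\leq\tau$. Averaging as in Proposition \ref{prop:scheme} gives $\eps_K\leq\cJ/T$.
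\end{proof}

\subsection{Some Numerical Results}

For Rayleigh fading $\bar h=\infty$, so public deterministic codes attain $\eps^*$ at every rate. The channel without fading needs the largest key. For that channel the table shows the least $K$ that attains $\eps^*$ for all budgets. It also shows the extra transmitter power that is needed without a key, in the limit of small error probability.

\begin{center}
\begin{tabular}{l|cccc}
Rate (bits per channel use) & $1$ & $1/2$ & $1/4$ & $1/10$\\ \hline
Least sufficient $K$ & $1$ & $3$ & $6$ & $14$\\
Power penalty for $K=1$ (dB) & $0$ & $3.8$ & $7.2$ & $11.4$
\end{tabular}
\end{center}

For example, take $h\equiv1$, half a bit per channel use, $\sigma^2=\cJ=1$ and $\cP=20$. Theorems \ref{thm:main} and \ref{thm:nofading} then give the value for every key size: $\eps_1=0.025$, $\eps_2=0.0125$, and $\eps_K=\eps^*\approx0.0106$ for all $K\geq3$.

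\section{CSI Available to Receiver Only. Jamming Game with a Public Codebook.}\label{sec:nocsi}

Suppose now that neither the encoder nor the jammer knows $G^n$, and define $\eps_K$ by (\ref{eq:def}) under this restriction. The value found in \cite[Theorem 7]{AW} is (\ref{eq:star}) with $g(t)=\mu(\sigma^2+t)$. We denote it by $\eps^\circ$. Hosseinigoki and Kosut \cite{HK} showed, for capacity, that a jammer without CSI cannot imitate the transmitter. We combine their observation with Ahlswede's elimination technique \cite{Ahl}.

\begin{thm}\label{thm:nocsi}
If only the receiver has CSI and $G$ is not almost surely constant, then $\eps_K=\eps^\circ$ for all $K\geq1$ and all $R,\cP,\cJ>0$.
\end{thm}

The proof is in Appendix \ref{app:nocsi}. If $G$ is constant, everyone knows it and Section \ref{sec:public} applies.

\section{Conclusions}\label{sec:concl}

The mixed-strategy values of \cite{AW} do not require a secret codebook or a Gaussian jammer. With full CSI, the least key size that attains the value for all budgets is $1$ for unbounded fading and $\lceil1/\kappa\rceil$ for bounded fading. With a smaller key, the transmitter needs asymptotically $C_K/\mu$ times as much power to reach a small error probability. With receiver-only CSI and a non-constant coefficient, no key is needed.

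Below the threshold we have not determined $\eps_K$ for all budgets. Outside the range of Theorem \ref{thm:nofading}, we prove only the bounds (\ref{eq:sandwich}) and $\eps_K\geq\eps^*$.

\appendices

\section{Power Allocation within a Frame}\label{app:alloc}

For $N$ and $q$ of the form (\ref{eq:alloc}), with parameters $\lambda$ and $\nu$, we have $N+q=\max\{\sigma^2,\lambda h\}$ and
\begin{equation}\label{eq:r}
r:=\log\Big(1+\frac qN\Big)=\min\Big\{\log^+\frac{\lambda h}{\sigma^2},\ \log(1+\nu h)\Big\}=\log^+\frac{\lambda h}{\sigma^2}-\log\frac{N}{\sigma^2}.
\end{equation}
For $\nu=\infty$ we read $h/(1+\nu h)$ as $0$.

\subsection{Proof of Proposition \ref{prop:alloc}}

Let $\lambda_0$ solve $\E\log^+(\lambda_0h/\sigma^2)=R$, and put $\nu_0=\infty$. This covers $t=0$. For $\lambda>\lambda_0$, the middle expression in (\ref{eq:r}) shows that $\E r=R$ has a unique solution $\nu$. It is continuous and nonincreasing in $\lambda$, and $\nu\geq\mu$. Thus $N$ is continuous and nondecreasing in $\lambda$, and $N\leq\max\{\sigma^2,\lambda/\mu\}$. By (\ref{eq:r}),
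\[
\E\log(N/\sigma^2)=\E\log^+(\lambda h/\sigma^2)-R,
\]
which increases strictly from $0$ to $\infty$. It follows that $t=\E N-\sigma^2$ increases continuously and strictly from $0$ to $\infty$. This defines $\lambda_t$ and $\nu_t$. Dominated convergence shows that $g(t)=\E[\lambda_t-N_t/h]_+$ is continuous.

We drop the index $t$ from $\lambda,\nu,N,q^*$. We have $q^*/(N(N+q^*))\leq\nu/\lambda$, with equality where $N>\sigma^2$. For $t>0$, convexity in the noise power therefore gives
\[
\log\Big(1+\frac{q^*}{\sigma^2+j}\Big)\geq r-\frac\nu\lambda(\sigma^2+j-N)\qquad(j\geq0).
\]
Taking means shows that $q^*$ resists $t$. For $t=0$ this is immediate.

For any profile $q$, concavity gives $\log(1+q/N)\leq r+(q-q^*)/(\lambda h)$, since $N+q^*\geq\lambda h$ with equality where $q^*>0$. So a profile that resists $t$ costs at least $g(t)$. Lemma \ref{lem:scale} then gives $g(t)<g(t')$ for $t<t'$. Finally, $q^*/h=\nu N\geq\mu(N-\sigma^2)$ where $N>\sigma^2$, so $g(t)\geq\mu t$. \hfill$\square$

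\subsection{Proof of Proposition \ref{prop:received}}

Let $r_\infty=\log(1+\mu h)$, so that $\E[r-r_\infty]=0$. Since $\nu\geq\mu$, (\ref{eq:r}) shows that for $h>0$ we have $r\geq r_\infty$ exactly when $(\lambda/\sigma^2-\mu)h\geq1$. Hence there is a finite $h_1$ such that $r\leq r_\infty$ below $h_1$ and $r\geq r_\infty$ from $h_1$ on. The function
\[
\psi(h)=he^{-r}=\max\Big\{\min\Big\{h,\frac{\sigma^2}{\lambda}\Big\},\ \frac{h}{1+\nu h}\Big\}
\]
is bounded and nondecreasing. From $e^{-r_\infty}\geq e^{-r}(1+r-r_\infty)$ we get
\[
\E[he^{-r_\infty}]-\E[he^{-r}]\geq\E[\psi\cdot(r-r_\infty)]\geq\psi(h_1)\,\E[r-r_\infty]=0 .
\]
By (\ref{eq:kappa}), this says that $\E h\geq(1+\kappa)\E[he^{-r}]$. Let $\mathcal A=\{q^*>0\}$. Since $r=0$ off $\mathcal A$, it follows that
\[
\E[h;\mathcal A]\geq(1+\kappa)\,\E[he^{-r};\mathcal A].
\]
On $\mathcal A$ we have $\lambda h=N+q^*$ and $\lambda he^{-r}=N$, so $\E q^*\geq\kappa\E[N;\mathcal A]$. Off $\mathcal A$ we have $N=\sigma^2$, so $\E[N;\mathcal A]=t+\sigma^2\Pr(\mathcal A)$. \hfill$\square$

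\section{Gaussian Jamming - Proof of Proposition \ref{prop:converse}}\label{app:converse}

The jammer takes $t=g^{-1}(Ug(T^*))$ with probability $k_j$, and $t=0$ otherwise. It then sends independent symbols $s_i\sim\CN(0,N_t(h_i)-\sigma^2)$. Its average power is $k_jb(T^*)=\cJ$. The frame power $X=\|x\|^2/n$ is independent of $t$.

Fix $t$ and $\delta>0$. Let $I$ be the log-likelihood ratio between the law of $y$ given $(m,k,G^n)$ and the reference law $\prod_i\CN(0,N_t(h_i)+q_t^*(h_i))$. Under the reference law the decoder is correct with probability at most $1/M$. Hence, for every $R'<R$,
\begin{equation}\label{eq:meta}
\Pr\{\hat m=m,\ I\leq nR'\mid t\}\leq e^{nR'}/M\to0 .
\end{equation}
Given $(m,k,G^n)$, the variance of $I$ is at most $n(1+2X/\lambda_t)$. With $r$ as in (\ref{eq:r}), its mean is
\[
\sum_i\Big[r(h_i)+\frac{h_i|x_i|^2-q_t^*(h_i)}{N_t(h_i)+q_t^*(h_i)}\Big]\leq\sum_i\Big[r(h_i)+\frac{|x_i|^2-q_t^*(h_i)/h_i}{\lambda_t}\Big].
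\]
By the law of large numbers and Chebyshev's inequality, the event that $X\leq g(t)-\delta$ and $I>n(R-\delta/(2\lambda_t))$ has vanishing probability. With (\ref{eq:meta}), this gives $\Pr\{\hat m=m,\ X\leq g(t)-\delta\mid t\}\to0$. By dominated convergence over $t$,
\[
\Pr\{\hat m=m\}\leq\Pr\{g(t)<X+\delta\}+o(1)\leq1-k_j+k_j\frac{\cP+\delta}{g(T^*)}+o(1).
\]
Let $\delta\to0$ and compare with (\ref{eq:star}). \hfill$\square$

\section{Decoding Forged Codewords - Proof of Proposition \ref{prop:list}}\label{app:list}

The orthogonality tests below are in the spirit of the decoders of \cite{CN91,HKlist}. The codebook is selected by the deletion method of R\"odl and Ruci\'nski (see \cite{JR}), whose short argument we include.

Put $\Delta=(R-R_0)/5$. Fix an integer $L\geq2$ such that $LQ>\Gamma+\delta$ for the received power $Q$ of each given profile. Let $\eta>0$ be sufficiently small in terms of $L,\sigma,\Delta,\delta$, and put $\zeta=\sqrt\eta$. The constants in $O(\eta)$ and $O(\zeta)$ depend only on $L$ and $\sigma$.

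\subsection{Reduction to parallel channels}

Replace each profile $q$ by a simple function $\tilde q$ with $0\leq\tilde q\leq q$ and $\E[q-\tilde q]\leq\eta$. Partition the values of $h$, up to a null set, into finitely many classes of probabilities $\pi_i>0$, such that $\tilde q_c$ has a constant value $\tilde q_{c,i}$ on class $i$. Let $n_i=\lfloor n\pi_i-n^{2/3}\rfloor$.

A codeword $u(c)$ has one block in $\mathbb C^{n_i}$ for each class, of squared norm $n_i\tilde q_{c,i}$. The blocks are multiplexed as in \cite{GV}. When class $i$ occurs, the encoder sends the next entry of block $i$ divided by $G$. It sends $0$ if that block is zero or exhausted. Conditioning on the sequence of classes shows that the expected energy is at most $n\E[\tilde q_c/h]\leq n\E[q_c/h]$.

With probability tending to $1$, all blocks are sent in full. Fix such a $G^n$ and discard the other channel uses. What remains is
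\[
y=u(c)+v,\qquad v=s+z,
\]
and the energy of $s$ has not increased.

Let $\langle\cdot,\cdot\rangle_i$ be the real part of the inner product of the $i$th blocks, divided by $n_i$, and let $|w|_i^2=\langle w,w\rangle_i$. Two vectors are \emph{$\xi$-orthogonal} if $|\langle w,w'\rangle_i|\leq\xi$ for every $i$. Write $u(D)=\sum_{a\in D}u(a)$ and
\[
F(w)=\sum_i\pi_i\log(\zeta+|w|_i^2).
\]
A set $D\subseteq\cC$ with $1\leq|D|\leq L$ is \emph{heavy} for $w$ if $F(w)-F(w-u(D))\geq|D|(R-3\Delta)$.

\subsection{The codebook}

\begin{lemma}\label{lem:codebook}
Fix $\Gamma'>0$. For some $\gamma_0>0$ and all large $n$, there is a codebook with the following property. To each $s$ with $\|s\|^2\leq n\Gamma'$ corresponds a set $\Pi(s)\subseteq\cC$ of size at most $(L+1)n^2$ such that, with probability at least $1-e^{-\gamma_0n}$ over $(c,z)$:
\begin{enumerate}
\item $c\notin\Pi(s)$, and $u(c)$ is $\eta/2$-orthogonal to $s$;
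\item every set that is heavy for $s+z$ meets $\Pi(s)$;
\item every set that is heavy for $s+z+u(c)$ and does not contain $c$ meets $\Pi(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw all blocks of all codewords independently and uniformly from their spheres. Define \emph{almost heavy} like heavy, with $R-4\Delta=R_0+\Delta$ in place of $R-3\Delta$.

Fix $w$ and $D$. The blocks of $u(D)$ are independent and unitarily invariant. We have $|w-u(D)|_i^2\geq\beta_i|w|_i^2$, where $\beta_i$ is the squared sine of the angle between block $i$ of $w$ and the complex line through block $i$ of $u(D)$. The $\beta_i$ are independent, and $\Pr\{\beta_i\leq x\}=x^{n_i-1}$. (If either block vanishes, take an independent variable with this law.) Hence
\[
F(w)-F(w-u(D))\leq-\sum_i\pi_i\log\beta_i=\sum_i\frac{\pi_iE_i}{n_i-1},
\]
where the $E_i$ are independent standard exponentials. So $D$ is almost heavy for $w$ with probability at most $e^{-n|D|(R_0+\Delta)+o(n)}$, uniformly in $w$.

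For fixed $s$, consider the following function of the codebook:
\begin{align*}
Z={}&\sum_D\Pr\nolimits_z\{D\text{ is almost heavy for }s+z\}
+\frac1{|\cC|}\sum_D\sum_{c\notin D}\Pr\nolimits_z\{D\text{ is almost heavy for }s+z+u(c)\}\\
&+\frac1{|\cC|}\sum_c\mathbf 1\{u(c)\text{ is not }\eta/4\text{-orthogonal to }s\}.
\end{align*}
The bound above and concentration on the sphere give $\E Z\leq e^{-\gamma_1n}$, with $\gamma_1>0$ independent of $s$. Each summand is nonnegative and involves at most $L+1$ codewords.

Call the codebook bad for $s$ if, for every $\Pi$ of size at most $(L+1)n^2$, the summands involving no index of $\Pi$ add up to more than $2e^{-\gamma_1n}$. Consider the sum of the products of all ordered $n^2$-tuples of summands with pairwise disjoint index sets. For a bad codebook, choosing the factors one at a time shows that this sum exceeds $(2e^{-\gamma_1n})^{n^2}$. By independence its mean is at most $(\E Z)^{n^2}$. So the codebook is bad for $s$ with probability at most $2^{-n^2}$.

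For any fixed $\xi>0$, the ball $\|s\|^2\leq n\Gamma'$ has a $\xi\sqrt n$-net of size $e^{O(n)}$. Fix a codebook that is bad for no net point. At each net point there is then a set $\Pi$ for which 1)--3) hold with ``almost heavy'' and $\eta/4$, outside probability $2e^{-\gamma_1n}+|\Pi|/|\cC|$. For a general $s$, use the set of a nearest net point. The function $x\mapsto\log(\zeta+x^2)$ is Lipschitz. So for small $\xi$ this replacement changes each value of $F$ by at most $\Delta/2$, and each $\langle u(c),s\rangle_i$ by at most $\eta/4$. The lemma follows.
\end{proof}

We use this codebook with $\Gamma'$ large enough to cover all codewords, and all vectors obtained from a jamming vector of energy at most $n\Gamma$ by subtracting at most $L$ codewords.

\subsection{The decoder}

For $e\in\{1,2\}$, call $B\subseteq\cC$ an \emph{$e$-decomposition} of $w$ if $1\leq|B|\leq L$, the vectors $u(b)$ $(b\in B)$ and the residual $w-u(B)$ are pairwise $eL\eta$-orthogonal, and
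\begin{equation}\label{eq:decomp}
\sum_i\pi_i\log\Big(1+\frac{\tilde q_{D,i}}{\zeta+|w-u(B)|_i^2}\Big)\geq|D|(R-e\Delta)\qquad\text{for all }\emptyset\neq D\subseteq B .
\end{equation}
Let $V_e(w)$ be the union of all $e$-decompositions of $w$, so that $V_1(w)\subseteq V_2(w)$.

For a $2$-decomposition, orthogonality gives $|w-u(B\setminus D)|_i^2=|w-u(B)|_i^2+\tilde q_{D,i}+O(\eta)$. The error term changes $F$ by $O(\eta/\zeta)\leq\Delta$. Therefore
\begin{equation}\label{eq:heavy}
\text{each nonempty }D\subseteq B\text{ is heavy for }w-u(B\setminus D).
\end{equation}

The list $\cL$ consists of those $a\in V_1(y)$ for which $u(a)$ is $\eta$-orthogonal
\begin{itemize}
\item to $y-u(a)$, and
\item to $u(b)$, whenever $b\in V_2(y-u(a'))\setminus\{a\}$ for some $a'\in V_1(y)\setminus\{a\}$.
\end{itemize}
The set $\Lambda$ consists of those $a\in V_2(v)$ for which $u(a)$ is $2\eta$-orthogonal to $v-u(a)$ and $\eta$-orthogonal to $u(b)$ for all $b\in V_2(v)\setminus\{a\}$. It depends only on $v=s+z$.

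\subsection{A typical event}

\begin{lemma}\label{lem:typical}
For each $s$ with $\|s\|^2\leq n\Gamma$ there is a set $S\subseteq\cC$ such that the following hold with probability $1-o(1)$ over $(c,z)$, uniformly in $s$:
\begin{enumerate}
\item $c\notin S$, and $S$ contains $V_2(v)$, $V_2(y)\setminus\{c\}$, and $V_2(y-u(a))\setminus\{c\}$ for all $a\in V_2(y)\setminus\{c\}$;
\item $u(c)$ is $\eta$-orthogonal to $v$ and to every $u(a)$ with $a\in S$;
\item $z$ is $\eta$-orthogonal to $s$ and to every $u(a)$ with $a\in S$, and $\big||z|_i^2-\sigma^2\big|\leq\eta$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S_0(s)=\emptyset$ and
\[
S_{l+1}(s)=S_l(s)\cup\bigcup_{A\subseteq S_l(s),\ |A|<L}\Pi(s-u(A)),\qquad
S=S_L(s)\cup\bigcup_{a\in S_L(s)}S_L(s-u(a)).
\]
Since $L$ is fixed, $|S|$ and the number of vectors at which $\Pi$ is evaluated are bounded by a polynomial in $n$. With probability $1-o(1)$, the conclusions of Lemma \ref{lem:codebook} hold at all these vectors and at all $u(a)$ with $a\in S$. Gaussian tail bounds give 3), and show that $z$ is $\eta/2$-orthogonal to $u(c)$. This yields 2) and $c\notin S$.

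Let $B$ be a $2$-decomposition of $y$. For $l<L$, put $A=B\cap S_l(s)$ and $D=B\setminus(A\cup\{c\})$, and suppose that $D\neq\emptyset$. By (\ref{eq:heavy}), $D$ is heavy for $s-u(A)+z$ if $c\in B$, and for $s-u(A)+z+u(c)$ if $c\notin B$. In both cases $D$ meets $\Pi(s-u(A))\subseteq S_{l+1}(s)$. So $B\cap S_l(s)$ gains an element at each step until it equals $B\setminus\{c\}$. Hence $B\setminus\{c\}\subseteq S_L(s)$.

The same argument applies to $v$. With $s-u(a)$ in place of $s$, it applies to $y-u(a)$ for $a\in S_L(s)$. This proves 1).
\end{proof}

\subsection{Completion of the proof}

We work on the event of Lemma \ref{lem:typical}. In particular $\Lambda\subseteq S$ and $c\notin\Lambda$.

\emph{Step 1: $Q(\Lambda)\leq\tau$.} Let $H\subseteq\Lambda$ with $|H|\leq L$. Its codewords are pairwise $\eta$-orthogonal, and $\langle s,u(a)\rangle_i=\tilde q_{a,i}+O(\eta)$ for $a\in H$. Hence
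\[
j_i:=|s-u(H)|_i^2=|s|_i^2-\tilde q_{H,i}+O(\eta).
\]
Since $\sum_i\pi_i|s|_i^2\leq\|s\|^2/n+o(1)$, we obtain, for small $\eta$ and large $n$,
\begin{equation}\label{eq:energy}
0\leq\sum_i\pi_ij_i\leq\tau-Q(H).
\end{equation}
By the choice of $L$, this is impossible when $|H|=L$. So $|\Lambda|<L$, and taking $H=\Lambda$ gives the claim. For those $z$ at which $Q(\Lambda)>\tau$, we redefine $\Lambda=\emptyset$. This changes nothing on our event.

\emph{Step 2: if $H\subseteq\Lambda$ and $H\cup\{c\}$ jointly resists $\tau-Q(H)$, then $c\in V_1(y)$.} The set $B=H\cup\{c\}$ has at most $L$ elements, and its residual in $y$ is $v-u(H)$. By the definition of $\Lambda$ and part 2) of Lemma \ref{lem:typical}, its codewords and its residual are pairwise $L\eta$-orthogonal. By part 3), $|v-u(H)|_i^2=\sigma^2+j_i+O(\eta)$.

Let $j(h)=j_i$ on class $i$. By (\ref{eq:energy}), $\E j\leq\tau-Q(H)$. So for nonempty $D\subseteq B$, the left side of (\ref{eq:decomp}) is at least
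\[
\E\log\Big(1+\frac{q_D}{\sigma^2+j}\Big)-\frac{\E[q_D-\tilde q_D]+\zeta+O(\eta)}{\sigma^2}\geq|D|R-O(\zeta)\geq|D|(R-\Delta).
\]
Thus $B$ is a $1$-decomposition of $y$.

\emph{Step 3: if $c\in V_1(y)$, then $c\in\cL\subseteq\Lambda\cup\{c\}$.} Parts 1) and 2) of Lemma \ref{lem:typical} show that $c$ passes both tests, so $c\in\cL$.

Let $a\in\cL\setminus\{c\}$, and let $B$ be a $1$-decomposition of $y$ that contains $a$. If $c\in B$, then $B\setminus\{c\}$ is a $1$-decomposition of $v$, with the same residual. If $c\notin B$, then $B\subseteq S$. Removing $u(c)$ from the residual then changes its inner product with each $u(b)$, $b\in B$, by at most $\eta$, and
\[
|v-u(B)|_i^2\leq|y-u(B)|_i^2+2(L+1)\eta .
\]
So the left side of (\ref{eq:decomp}) drops by at most $2(L+1)\eta/\zeta\leq\Delta$, and $B$ is a $2$-decomposition of $v$. In both cases $a\in V_2(v)$.

Now take $a'=c$ in the second test for $a$. Since $y-u(c)=v$, it shows that $u(a)$ is $\eta$-orthogonal to $u(b)$ for all $b\in V_2(v)\setminus\{a\}$. Finally, $u(a)$ is $\eta$-orthogonal to $y-u(a)$ by the first test, and to $u(c)$ because $a\in S$. So it is $2\eta$-orthogonal to $v-u(a)$, and $a\in\Lambda$.

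Steps 1--3 prove the proposition. \hfill$\square$

\section{CSI at the Receiver Only - Proof of Theorem \ref{thm:nocsi}}\label{app:nocsi}

For a level $t$, put $N=\sigma^2+t$, so that $g(t)=\mu N$. The log-likelihood ratio of $\CN(Gx,N)$ to $\CN(0,N(1+\mu h))$ is
\[
\imath_t=\log(1+\mu h)-\frac{|y-Gx|^2}{N}+\frac{|y|^2}{N(1+\mu h)} .
\]
The Cauchy--Schwarz inequality gives $\imath_t\leq\log(1+\mu h)+|x|^2/(\mu N)$. If $y=Gx+w$ with $G,x,w$ independent and $x$ or $w$ centered, then
\begin{equation}\label{eq:imean}
\E\imath_t=R+\frac{\chi}{N}\Big(\frac{\E|x|^2}{\mu}-\E|w|^2\Big),\qquad\chi=\E\frac{\mu h}{1+\mu h}.
\end{equation}

\emph{Lower bound.} Follow Appendix \ref{app:converse}, with white jamming $\CN(0,t)$ and the per-letter reference law
\[
(1-n^{-1})\,\CN(0,N(1+\mu h))+n^{-1}\,\CN(0,N(1+n\mu h)).
\]
Fix a codeword with $\|x\|^2\leq n(\mu N-\delta)$. Only $O(\sqrt n)$ of its coordinates have $|x_i|^2>\sqrt n$. Bound the reference density below by its second component on these coordinates, and by its first component elsewhere. This bounds $I$ by a sum of independent terms.

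The terms of the large coordinates have second moment $O(\log^2n)$. The others equal $\imath_t+O(1/n)$ and have variance $O(1+|x_i|^4)$. By (\ref{eq:imean}), the sum has mean at most $n(R-\chi\delta/(\mu N))+o(n)$, and its variance is $O(n^{3/2})$. Chebyshev's inequality and the rest of Appendix \ref{app:converse} give $\eps_K\geq\eps^\circ$.

\emph{Upper bound.} It suffices to take $K=1$. Let $T=T^*$, $p'<k_p$ and $0<R_0<R_1<R$. Choose $A$ with $e^{-A}<R_1-R_0$. Select active messages and levels as in Proposition \ref{prop:scheme}, and draw a codeword of level $t$ with i.i.d.\ $\CN(0,\mu N)$ entries. The decoder looks for a unique active message whose codeword satisfies $\sum_i\max\{\imath_{t,i},-A\}\geq nR_1$, where $t$ is the level of that message.

For a wrong codeword, $\E[e^{\imath_{t,i}}\mid y,G^n]=1$. So it passes with probability at most $(1+e^{-A})^ne^{-nR_1}=o(1/M)$. For the true codeword and a fixed $s$ with $\|s\|^2\leq nt$, the terms are independent and have uniformly bounded variances. By (\ref{eq:imean}) their means add up to at least $nR$, so the true codeword passes with probability $1-o(1)$. The mean error over codebooks is therefore at most $1-p'+p'\|s\|^2/(nT)+o(1)$, uniformly in $s$.

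Draw $n^2$ independent codebooks. By Pinsker's inequality, the error probability of any code is $1/\sigma$-Lipschitz in $s$. The ball $\|s\|^2\leq nT$ has a $\delta\sigma$-net of size $e^{O(n\log n)}$. By Hoeffding's inequality, with probability tending to $1$ the error averaged over the $n^2$ codebooks exceeds the bound above by at most $2\delta$ throughout the ball. By the law of large numbers, their average power stays below $\cP$ by a fixed margin. Fix such a family.

Make the index of the codebook part of the message, and send its $O(\log n)$ bits in a prefix. Each bit is sent as the symbol $\pm1$, repeated $n'=\lceil n^{2/3}\rceil$ times. Since $G$ is not constant, some multiple $\varphi$ of a centered indicator function satisfies $\E\varphi(G)=0$ and $\E[\varphi(G)G]=1$. The jamming vector is independent of the fading. So, when its total energy is at most $nT$, the statistic $\sum_i\varphi(G_i)y_i$ over the repetitions of one bit has mean $\pm n'$ and variance $O(n)$. The sign of its real part is wrong with probability $O(n^{-1/3})$.

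The whole prefix is thus decoded with probability $1-o(1)$, and its length and energy are $o(n)$. The resulting deterministic code has error at most $1-p'+p'\|s\|^2/(nT)+2\delta+o(1)$ for every $s$, the bound being trivial when $\|s\|^2>nT$. Averaging over $s$ and letting $\delta\to0$ and $p'\to k_p$ gives $\eps_1\leq\eps^\circ$. \hfill$\square$

\end{document}
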